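# Parasitic Solutions and Quadratic Growth in Lifted Mathematical Programs with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—A lifting represents the feasible set of a mathematical program with vanishing constraints as the projection of another set and adds a penalty that does not depend on the objective function. The known penalty restores quadratic growth at solutions but creates parasitic local solutions. We show that these two effects are inseparable for any number of extra variables and any continuous penalty, provided that the lifted constraints have Lipschitz derivatives and satisfy the Mangasarian–Fromovitz constraint qualification. For $s$ vanishing constraints on separate pairs of variables, every such lifting that preserves quadratic growth has at least $2^{s-1}$ parasitic solutions for some smooth strongly convex objective function with a unique local solution. This number is exact. For separable quadratic functions, we obtain the lower bound $(3/2)^s-1$. A lifting that has no parasitic solutions for any objective function with a locally Lipschitz gradient cannot provide growth of order less than four at a point where the MPVC-linear independence constraint qualification holds and lower-level strict complementarity fails. An explicit parameter-free penalty converts quadratic growth into growth of order four and creates no parasitic solutions. For complementarity, switching, and cardinality constraints, the least worst-case number of parasitic solutions over convex objective functions is identified with a covering number.

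**Keywords:** mathematical program with vanishing constraints, lifted problem, parasitic solution, quadratic growth, second-order sufficient optimality condition, covering number.

## 1. LIFTINGS OF PROGRAMS WITH VANISHING CONSTRAINTS

We study the *mathematical program with vanishing constraints* (MPVC)

$$
f(x)\to\min,\quad h(x)=0,\quad g(x)\le 0,\quad H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0,\quad i=1,\dots,s, \tag{1.1}
$$

introduced in [1]. The constraint mappings are twice continuously differentiable on $\mathbb R^n$, and objective functions have locally Lipschitz gradients. The feasible set is denoted by $X$, and $t_+=\max\{0,t\}$, $t_-=\max\{0,-t\}$.

For $\bar x\in X$, let $I_+$ be the set of indices with $H_i(\bar x)>0$. The remaining indices are split into $I_{0+}$, $I_{00}$, and $I_{0-}$ according to the sign of $G_i(\bar x)$. *Lower-level strict complementarity* means that $I_{00}=\varnothing$. The *MPVC-linear independence constraint qualification* (MPVC-LICQ) requires linear independence of the gradients of all the functions $h_j$, $g_j$, $H_i$, and $G_i$ that vanish at $\bar x$.

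The constraints of (1.1) are usually nonregular. Adapting the treatment of complementarity constraints in [2, 3], Izmailov and Pogosyan [4] replaced them by the system

$$
h(x)=0,\quad g(x)\le0,\quad (y_i)_-^2=H_i(x),\quad G_i(x)\le (y_i)_+^2,\quad i=1,\dots,s. \tag{1.2}
$$

Its solution set $S_0$ projects onto $X$. To make the lifted solutions strict, they added to $f$ the penalty

$$
p_c(x,y)=\sum_{i=1}^s\big((y_i)_+^4-c\,(y_i)_+^2\big). \tag{1.3}
$$

For sufficiently large $c$, the lifted problem then inherits the second-order sufficient optimality condition, which underlies the superlinear convergence result in [4]. However, it also acquires local, and even global, solutions that correspond to no local solution of (1.1); see [4, Examples 1, 2].

Could a better choice of the lifted set and the penalty keep the first effect and avoid the second? If not, how many false solutions must be accepted? To answer these questions, we allow all choices at once.

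A *lifting* of $X$ is a pair $(S,p)$, where $S\subset\mathbb R^n\times\mathbb R^k$ has the projection $X$ on $\mathbb R^n$ and $p:S\to\mathbb R$ is continuous. The corresponding *lifted problem* is

$$
F(w)=f(x)+p(w)\to\min,\quad w=(x,y)\in S. \tag{1.4}
$$

We say that $w$ lies *over* $x$. The number $k$, the set $S$, and the penalty $p$ may depend on the constraints in any way, but they do not depend on $f$.

A lifting is *regular* if, near each of its points, $S$ is described by finitely many equalities and inequalities that have Lipschitz derivatives and satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ). The set $S$ need not be closed or connected, and the constraints need not be lifted one at a time. A point $x\in X$ is *parasitic* for $f$ if a local solution to (1.4) lies over $x$, whereas $x$ is not a local solution to (1.1).

Problem (1.4) has *growth of order* $r>0$ at $\bar w\in S$ if, for some $\gamma>0$,

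$$
F(w)\ge F(\bar w)+\gamma\|w-\bar w\|^r\quad\text{for all } w\in S \text{ near } \bar w. \tag{1.5}
$$

Quadratic growth ($r=2$) is a consequence of the second-order sufficient optimality condition [5]. To cover nonisolated lifted solutions as well, we speak of *weak growth* if (1.5) holds with $\|w-\bar w\|$ replaced by $\operatorname{dist}(w,W(\bar w))$, where

$$
W(\bar w)=\{w\in S\mid w \text{ lies over } \bar x,\ p(w)=p(\bar w)\},\qquad \bar w=(\bar x,\bar y).
$$

False local solutions caused by extra variables are known for many particular reformulations; see [6]. The closest general study is due to Levin, Kileel, and Boumal [7], who treat parametrizations by smooth manifolds with no penalty. They show that such a parametrization creates no false local solutions exactly when it is open. They also show that it creates no false stationary points exactly when its derivative maps onto the tangent cone. Our use of projected tangent cones is in the spirit of the latter result. For squared-variable substitutions, the effect on Kurdyka–Łojasiewicz exponents, with and without strict complementarity, was determined in [8, 9]. We know of no earlier bound, on either the growth order or the number of parasitic points, that applies to all penalized liftings.

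## 2. LOCAL STRUCTURE OF REGULAR LIFTINGS

Let $(S,p)$ be a regular lifting, and let $\bar w\in S$. Delete the constraints that are inactive at $\bar w$ and resolve the equalities by the implicit function theorem. This gives local coordinates $\zeta$ with a Lipschitz derivative in which $\bar w$ is the origin and $S$ is given by inequalities $q_j(\zeta)\le0$ with $q_j(0)=0$. By MFCQ, there is a vector $v_0$ such that

$$
q_j'(\zeta)v_0\le-1\quad\text{for all } j \text{ and all } \zeta \text{ near } 0. \tag{2.1}
$$

The tangent cone at a feasible $\zeta$ consists of the vectors $v$ with $q_j'(\zeta)v\le0$ for all active $j$. In particular, the tangent cones $T_S(w)$ are convex.

For a function $\varphi$ with a locally Lipschitz gradient, put

$$
Z(\varphi)=\{w\in S\mid \varphi'(w)v\le0\ \ \forall v\in T_S(w)\}.
$$

Functions of $x$ are also regarded as functions of $w=(x,y)$. The letter $C$ denotes positive constants, which may differ from one occurrence to another.

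**Lemma 1.** *The set $Z(\varphi)$ is closed in $S$. Furthermore, suppose that $\bar w\in W\subset S$, that $\varphi=0$ on $W$, and that all points of $W$ near $\bar w$ belong to $Z(\varphi)$. Then*

$$
\varphi(w)\le C\operatorname{dist}(w,W)^2\quad\text{for all } w\in S \text{ near } \bar w.
$$

**Proof.** We work in the above coordinates. Suppose that the origin is not in $Z(\varphi)$. Take a tangent vector along which $\varphi$ has a positive derivative and add a small multiple of $v_0$. This gives a vector $v$ such that

$$
\varphi'(\zeta)v>0,\qquad q_j'(\zeta)v<0\quad\text{for all } j \text{ and all } \zeta \text{ near } 0. \tag{2.2}
$$

Hence, the complement of $Z(\varphi)$ is open in $S$.

For the second assertion, let $\zeta$ be feasible, let $\zeta'\in W$, and let both points be near the origin. Put $d=\|\zeta-\zeta'\|$. If $q_j(\zeta')=0$, then $q_j'(\zeta')(\zeta-\zeta')\le Cd^2$. By (2.1), the vector $\zeta-\zeta'+Cd^2v_0$ is tangent at $\zeta'$. Since $\zeta'\in Z(\varphi)$, we get $\varphi'(\zeta')(\zeta-\zeta')\le Cd^2$, and therefore $\varphi(\zeta)\le Cd^2$. The constants are independent of $\zeta$ and $\zeta'$, so we can take the infimum over $\zeta'$. ∎

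The next lemma says that, to first order, a regular lifting sees only one of the two branches of a degenerate vanishing constraint.

**Lemma 2.** *Let $\bar x\in X$ and $i\in I_{00}(\bar x)$. Let $W\subset S$ consist of points over $\bar x$, and let $\bar w\in W$. Then every neighborhood of $\bar w$ contains a point $w'\in W$ for which one of the following estimates holds for all $w=(x,y)\in S$ near $w'$:*

$$
G_i(x)\le C\operatorname{dist}(w,W)^2, \tag{2.3}
$$

$$
H_i(x)\le C\,G_i(x)^2. \tag{2.4}
$$

*In the second case, we also have $H_i(x)\le C\operatorname{dist}(w,W)^2$.*

**Proof.** If all points of $W$ near $\bar w$ belong to $Z(G_i)$, then Lemma 1 gives (2.3) with $w'=\bar w$.

Otherwise, choose $w'\in W\setminus Z(G_i)$ in the given neighborhood and use coordinates centered at $w'$. Take $v$ satisfying (2.2) for $\varphi=G_i$, scaled so that $G_i'(\zeta)v\ge1$ near the origin. Let $\zeta$ be a feasible point near the origin, and let $t>|G_i(\zeta)|$ be small. At $\zeta+tv$, all the $q_j$ are negative and $G_i$ is positive. Thus, a whole neighborhood of $\zeta+tv$ is feasible, and $H_i$ vanishes in this neighborhood.

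Consequently, both $H_i$ and its derivative with respect to $\zeta$ vanish at $\zeta+tv$. This derivative is Lipschitz, so $H_i(\zeta)\le Ct^2$. Letting $t$ decrease to $|G_i(\zeta)|$ gives (2.4). Finally, $|G_i(x)|\le C\|x-\bar x\|\le C\operatorname{dist}(w,W)$. ∎

## 3. LIFTINGS WITHOUT PARASITIC POINTS

We first determine how much growth can be retained when parasitic points are forbidden.

**Theorem 1.** *Let MPVC-LICQ hold at $\bar x\in X$, and let $I_{00}(\bar x)\ne\varnothing$. Let $(S,p)$ be a regular lifting of $X$. Suppose that, for at least one objective function $f$, problem (1.4) has weak growth of order $r<4$ at a point over $\bar x$. Then $\bar x$ is parasitic for some objective function with a locally Lipschitz gradient.*

**Proof.** If $\bar x$ is not a local solution for $f$, then it is parasitic for $f$. Assume that it is a local solution, and fix $i\in I_{00}$.

By MPVC-LICQ, there are twice continuously differentiable curves $x^G(t)$ and $x^H(t)$ through $\bar x$ such that $G_i(x^G(t))=t$ and $H_i(x^H(t))=t$, while all the other constraint functions vanishing at $\bar x$ remain zero. The first curve is feasible for small $t$ of either sign, and the second is feasible for small $t\ge0$. Since $t=0$ is a local minimizer of $f(x^G(t))$, there is $L>0$ such that

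$$
f(x^G(t))\le f(\bar x)+Lt^2,\qquad f(x^H(t))\le f(\bar x)+Lt \tag{3.1}
$$

for small $t\ge0$. Fix $M>L$.

Let $\bar w$ be the point of weak growth. Apply Lemma 2 with $W=W(\bar w)$, taking $w'$ so close to $\bar w$ that the growth estimate holds near $w'$. Note that $F(w')=F(\bar w)$.

If (2.3) holds, put $\tilde f=f-M(G_i)_+^2$. With $d=\operatorname{dist}(w,W)$, the new lifted objective function satisfies

$$
\tilde F(w)-\tilde F(w')\ge\gamma d^r-MC^2d^4\ge0
$$

for $w\in S$ near $w'$. However, (3.1) gives $\tilde f(x^G(t))<\tilde f(\bar x)$ for small $t>0$.

If (2.4) holds, put $\tilde f=f+M(CG_i^2-H_i)$, with the constant $C$ from (2.4). Then $\tilde F\ge F$ on $S$ near $w'$, with equality at $w'$. However, $\tilde f(x^H(t))<\tilde f(\bar x)$ for small $t>0$.

In both cases, $w'$ is a local solution to the lifted problem for $\tilde f$, and $\bar x$ is parasitic. ∎

The order four can be attained on the set $S_0$ itself. It suffices to replace the parameter $c$ in (1.3) by the function $G_i(x)$:

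$$
p_*(x,y)=\sum_{i=1}^s (y_i)_+^2\big((y_i)_+^2-G_i(x)\big). \tag{3.2}
$$

Each term is the usual complementarity gap for the equation $(y_i)_+^2=(G_i(x))_+$. For $x\in X$, define

$$
y_i(x)=\sqrt{(G_i(x))_+}-\sqrt{H_i(x)},\quad i=1,\dots,s.
$$

**Theorem 2.** *The lifting $(S_0,p_*)$ has the following properties.*

(1) *If MPVC-LICQ holds at $\bar x$, then system (1.2) satisfies the linear independence constraint qualification at every point over $\bar x$.*

(2) *For every $f$, the mapping $x\mapsto(x,y(x))$ is a bijection between the local solutions to (1.1) and those to (1.4). The same is true for global solutions, and the objective values coincide.*

(3) *If $f$ has quadratic growth on $X$ at $\bar x$, then (1.4) has growth of order four at $(\bar x,y(\bar x))$.*

(4) *If $I_{00}(\bar x)=\varnothing$ and, for some $\gamma>0$ and all $x\in X$ near $\bar x$,*

$$
f(x)\ge f(\bar x)+\gamma\Big(\|x-\bar x\|^2+\sum_{i\in I_{0-}}H_i(x)\Big), \tag{3.3}
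$$

*then (1.4) has quadratic growth at $(\bar x,y(\bar x))$.*

**Proof.** If $y_i\ne0$, exactly one constraint in (1.2) has a nonzero derivative with respect to $y_i$. Its coefficient in any vanishing linear combination of active gradients is therefore zero. Up to sign, the remaining active gradients are among those listed in MPVC-LICQ. This proves (1).

Denote the $i$th term of (3.2) by $p_i$, and fix $x\in X$. If $H_i(x)>0$, then $y_i=y_i(x)$ is the only feasible value, and $p_i=0$. If $H_i(x)=0$, the feasible values are $y_i\ge y_i(x)\ge0$. On this ray, $p_i$ increases strictly from zero, and

$$
p_i\ge\big(y_i^2-y_i(x)^2\big)^2\ge\big(y_i-y_i(x)\big)^4. \tag{3.4}
$$

Hence, every local solution to (1.4) has $y=y(x)$. Since $y(\cdot)$ is continuous, $p_*\ge0$ on $S_0$, and $p_*(x,y(x))=0$, assertion (2) follows. Assertion (3) follows from (3.4) and the estimate $\|y(x)-y(\bar x)\|\le C\|x-\bar x\|^{1/2}$.

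To prove (4), consider points of $S_0$ near $(\bar x,y(\bar x))$.

- For $i\in I_+$, we have $y_i=y_i(x)=-\sqrt{H_i(x)}$, which is Lipschitz in $x$.
- For $i\in I_{0+}$, the function $y_i(x)=\sqrt{G_i(x)}$ is Lipschitz and bounded away from zero, so $(y_i-y_i(x))^2\le Cp_i$.
- For $i\in I_{0-}$, we have $y_i(\bar x)=0$ and $y_i^2\le H_i(x)+p_i/|G_i(x)|$.

Together with (3.3), these estimates give quadratic growth. ∎

Condition (3.3) is quadratic growth combined with a form of strict complementarity for the constraints $H_i\ge0$, $i\in I_{0-}$. No such condition helps on $I_{00}$, as the next example shows.

**Example 1.** Minimize $a^2+b$ subject to $b\ge0$, $ab\le0$. The solution is the origin, and the constraint $b\ge0$ has a positive multiplier. Nevertheless, Theorem 1 excludes growth of order less than four for every regular lifting that is free of parasitic points. For (3.2), the lifted objective function equals $y^4$ on the ray $a=b=0$, $y\ge0$.

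## 4. THE NUMBER OF PARASITIC POINTS

We now insist on quadratic growth and count the parasitic points. It suffices to consider the simplest vanishing constraints. In this section,

$$
X=D^s,\qquad D=\{(a,b)\in\mathbb R^2\mid b\ge0,\ ab\le0\},
$$

and $x=(x_1,\dots,x_s)$ with $x_i=(a_i,b_i)$. Here, MPVC-LICQ holds everywhere. We ask a lifting to preserve quadratic growth only for the following test functions.

**Condition (Q).** There is $\tau>0$ such that, for every $z\in X$ with $\|z\|_\infty\le\tau$, problem (1.4) with $f(x)=\|x-z\|^2$ has quadratic growth at some point over $z$.

Condition (Q′) is the same requirement with weak quadratic growth. Any lifting that inherits the second-order sufficient optimality condition for these functions satisfies (Q). For fixed $c>0$, the lifting $(S_0,p_c)$ of [4] satisfies (Q) with any $\tau<c/2$: take $y_i=-\sqrt{b_i}$ if $b_i>0$ and $y_i=\sqrt{c/2}$ otherwise.

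The set $D$ is the union of the line $P_0=\mathbb R\times\{0\}$ and the quadrant $P_1=\mathbb R_-\times\mathbb R_+$. Put

$$
e_0=(1,0),\quad e_1=(0,1),\quad \ell_0(a,b)=b,\quad \ell_1(a,b)=a.
$$

Then $e_j\in P_j\setminus P_{1-j}$, $\ell_j\le0$ on $P_j$, $\ell_j(e_j)=0$, and $\ell_j(e_{1-j})=1$. For $\beta\in\{0,1\}^s$, define the *branch* $X_\beta=P_{\beta_1}\times\dots\times P_{\beta_s}$ and the linear function $\ell_\beta(x)=\sum_i\ell_{\beta_i}(x_i)$.

The following interpolation lemma uses the standard regularized maximum.

**Lemma 3.** *Let points $x^1,\dots,x^N\in\mathbb R^n$ and affine functions $A_1,\dots,A_N$ satisfy $A_k(x^k)>A_l(x^k)$ for all $l\ne k$. Then there is an infinitely differentiable strongly convex function that equals $A_k(x)+\|x-x^k\|^2$ near $x^k$ for each $k$.*

**Proof.** Choose $\eta>0$ so that all the differences $A_k(x^k)-A_l(x^k)$, $l\ne k$, exceed $3\eta$. For $\varepsilon\in(0,1)$, take a smooth function $\phi$ on $\mathbb R_+$ with $\phi(0)=\phi'(0)=0$ and $\varepsilon\le\phi''\le2$, such that $\phi''=2$ near zero and $\phi''=\varepsilon$ on $[\varepsilon,\infty)$.

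The functions $f_k(x)=A_k(x)+\phi(\|x-x^k\|)$ are smooth and strongly convex with the common modulus $\varepsilon$. For small $\varepsilon$, all the values $\phi(\|x^k-x^l\|)$ are less than $\eta$. Hence, $f_k>f_l+2\eta$ near $x^k$ for $l\ne k$.

Let $\chi$ be a smooth even probability density supported in $[-\eta,\eta]^N$. The function

$$
f(x)=\int\max_k\big(f_k(x)+t_k\big)\,\chi(t)\,dt
$$

is smooth and strongly convex, and it equals $f_k$ near $x^k$. ∎

**Theorem 3.** *Let $X=D^s$.*

(1) *For every regular lifting satisfying* (Q′), *there is an infinitely differentiable strongly convex function $f$ that has exactly one local minimizer on $X$ and at least $2^{s-1}$ parasitic points. Under* (Q), *problem (1.4) has quadratic growth at a point over each of these $2^{s-1}$ points.*

(2) *There is a regular lifting with closed $S$ that satisfies* (Q), *preserves the optimal value for every $f$, and has at most $2^{s-1}$ parasitic points for every strictly convex $f$.*

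**Proof.** (1) *Step 1: the lifting selects half of the branches.* For $\sigma=(\sigma_2,\dots,\sigma_s)\in\{0,1\}^{s-1}$, put

$$
z^\sigma=(0,\tau e_{\sigma_2},\dots,\tau e_{\sigma_s}).
$$

By (Q′) and Lemma 2 with $i=1$, there are a point $w^\sigma$ over $z^\sigma$ and an index $j(\sigma)\in\{0,1\}$ such that

$$
p(w)-p(w^\sigma)+\|x-z^\sigma\|^2\ge\gamma d^2,\qquad \ell_{j(\sigma)}(x_1)\le Cd^2 \tag{4.1}
$$

for all $w\in S$ near $w^\sigma$. Here $d=\operatorname{dist}(w,W(w^\sigma))$; under (Q), we can take $d=\|w-w^\sigma\|$. Choose $\gamma$ and $C$ common to all $\sigma$. We call the $2^{s-1}$ vectors $\beta=(j(\sigma),\sigma)$ *marked*.

*Step 2: a tree of branches.* Let $|\sigma|$ be the number of ones in $\sigma$. For $\beta=(\beta_1,\sigma)$, put $m(\beta)=2|\sigma|+1$ if $\beta$ is marked and $m(\beta)=2|\sigma|$ otherwise. Then $0\le m<2s$, and exactly one vector $\beta^*$ has $m(\beta^*)=0$.

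For $\beta\ne\beta^*$, define an index $k(\beta)$ as follows. If $\beta$ is marked, then $k(\beta)=1$. Otherwise, $k(\beta)$ is the least $i\ge2$ with $\beta_i=1$. Let $\beta^+$ be obtained from $\beta$ by changing this component. In both cases, $m(\beta^+)<m(\beta)$.

Let $x^\beta$ have the components $\tau e_{\beta_i}$, except that the component with index $k(\beta)$ is zero when $\beta\ne\beta^*$. Thus, $x^\beta\in X_\beta$, and $x^\beta\in X_{\beta^+}$ for $\beta\ne\beta^*$. For marked $\beta=(j(\sigma),\sigma)$, we have $x^\beta=z^\sigma$.

*Step 3: the objective function.* Put

$$
A_\alpha(x)=\frac{\tau\, m(\alpha)}{2s}-\ell_\alpha(x),\quad \alpha\in\{0,1\}^s.
$$

The value $\ell_\alpha(x^\beta)$ is zero if $\alpha$ is $\beta$ or $\beta^+$, and it is at least $\tau$ otherwise. Therefore, $A_\beta(x^\beta)>A_\alpha(x^\beta)$ for all $\alpha\ne\beta$. For $\alpha=\beta^+$, this follows from $m(\beta^+)<m(\beta)$; for the other $\alpha$, it follows from $A_\alpha(x^\beta)<0$. In particular, the points $x^\beta$ are distinct.

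Fix $\delta\in(0,\gamma/C)$ and apply Lemma 3 to the functions $\delta A_\beta$. We obtain a smooth strongly convex $f$ such that

$$
f(x)=f(x^\beta)-\delta\ell_\beta(x)+\|x-x^\beta\|^2\quad\text{near } x^\beta. \tag{4.2}
$$

Since $\ell_\beta\le0$ on $X_\beta$, the point $x^\beta$ is the unique minimizer of $f$ on this convex branch.

A local minimizer of $f$ on $X$ minimizes $f$ on every branch containing it, so it is one of the points $x^\beta$. For $\beta\ne\beta^*$, the point $x^\beta$ belongs to $X_{\beta^+}$ but differs from $x^{\beta^+}$. A global minimizer exists, and hence $x^{\beta^*}$ is the only local minimizer.

*Step 4: the parasitic points.* Let $\beta=(j(\sigma),\sigma)$. For $x\in X$ near $z^\sigma$ and $i\ge2$, we have $x_i\in P_{\beta_i}$. Hence, $\ell_\beta(x)\le\ell_{j(\sigma)}(x_1)$. By (4.1) and (4.2),

$$
F(w)-F(w^\sigma)\ge(\gamma-\delta C)d^2
$$

for $w\in S$ near $w^\sigma$. Thus, all the points $z^\sigma$ are parasitic, with the stated growth.

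(2) Let $\beta^1,\dots,\beta^N$, where $N=2^{s-1}$, be the vectors with an even number of ones. In the space of the variables $(x,y,t)$, put

$$
S=\big(S_0\times\{0\}\big)\cup\bigcup_{l=1}^N\big(X_{\beta^l}\times\{0\}\times\{l\}\big),\qquad p=p_*.
$$

The set $S$ is closed, and the lifting is regular. The penalty vanishes on the last $N$ pieces, so the optimal value is preserved. By Theorem 2, the first piece produces no parasitic points. For strictly convex $f$, each of the other pieces produces at most one.

It remains to verify (Q). If $z$ belongs to an even branch, the copy of $z$ in the corresponding piece is a point of quadratic growth. Otherwise, no component $z_i$ belongs to $P_0\cap P_1$, because changing $\beta_i$ would change the parity of a branch containing $z$. This means that $I_{00}(z)=I_{0-}(z)=\varnothing$, and assertion (4) of Theorem 2 applies. ∎

The disconnected lifting in assertion (2) serves only to show that the bound is exact. For comparison, $(S_0,p_c)$ has $2^s-1$ parasitic points for $f(x)=\sum_i\big((a_i+1)^2+(b_i-1)^2\big)$, which is the sum of $s$ copies of the function in [4, Example 2].

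**Remark 1.** Under (Q), the phenomenon in assertion (1) is stable. Add $\eta\sum_i(a_i+b_i)$ to $f$, with small $\eta>0$. Then replace the result by any strongly convex function sufficiently close to it in the $C^2$ norm on a large ball.

Consider the new minimizer on $X_\beta$, where $\beta\ne\beta^*$, and put $k=k(\beta)$. By (4.2), it has $a_k<0$ if $\beta_k=0$, and it has $b_k=0$ if $\beta_k=1$. Thus, it still belongs to $X_{\beta^+}$, and the local solution remains unique. The strict local solutions $w^\sigma$ persist as nearby local solutions. Hence, at least $2^{s-1}$ parasitic points remain.

The function constructed in Theorem 3 depends on the lifting in a complicated way. We now show that exponentially many parasitic points occur even for separable quadratic functions. For $\beta\in\{0,1\}^s$, $t\in(0,\tau)^s$, and $\kappa>0$, put

$$
f_{\beta,t,\kappa}(x)=\sum_{i=1}^s\Big(\kappa\big(\ell_{1-\beta_i}(x_i)-t_i\big)^2+2\,\ell_{\beta_i}(x_i)^2\Big). \tag{4.3}
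$$

This is a weighted squared distance to the feasible point $(t_1e_{\beta_1},\dots,t_se_{\beta_s})$. That point is the only local minimizer on $X$. Indeed, the minimizer of the $i$th term on $P_{1-\beta_i}$ is the origin, from which the term decreases along $e_{\beta_i}$.

**Theorem 4.** *Let a regular lifting of $D^s$ satisfy* (Q). *For almost every $t\in(0,\tau)^s$, there is $\kappa_0>0$ with the following property. If $0<\kappa\le\kappa_0$, then the numbers of parasitic points of the $2^s$ functions (4.3) add up to at least $3^s-2^s$. In particular, one of these functions has at least $(3/2)^s-1$ parasitic points.*

*For the lifting $(S_0,p_c)$ with $c>2\tau$, the sum is exactly $3^s-2^s$ for all $t\in(0,\tau)^s$ and $\kappa>0$.*

**Proof.** Fix a nonempty set $J\subset\{1,\dots,s\}$ and values $\beta_i\in\{0,1\}$ for $i\notin J$. Let $\Sigma$ be the set of points $z$ with $z_i=0$ for $i\in J$ and $z_i=t_ie_{\beta_i}$, $0<t_i<\tau$, for $i\notin J$. We claim that almost every $\bar z\in\Sigma$ is parasitic for (4.3) with small $\kappa$, for a suitable choice of $\beta_i$, $i\in J$. Here the $t_i$ with $i\notin J$ are those of $\bar z$, and the other $t_i$ are arbitrary. If $\Sigma$ is a single point, the claim concerns that point.

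For each $z\in\Sigma$, choose a point $w(z)$ provided by (Q). Apply Lemma 2 with $W=\{w(z)\}$ to each $i\in J$. This gives indices $j_i\in\{0,1\}$ and a positive integer $N$ such that

$$
p(w)-p(w(z))+\|x-z\|^2\ge\frac1N\Big(\|w-w(z)\|^2+\sum_{i\in J}\big(\ell_{j_i}(x_i)\big)_+\Big) \tag{4.4}
$$

whenever $w\in S$ and $\|w-w(z)\|\le2/N$.

Partition $\Sigma$ into countably many sets $E$ such that $N$ and the $j_i$ are constant on $E$ and $w(E)$ has diameter at most $1/N$. For $z,z'\in E$, apply (4.4) at $z$ with $w=w(z')$, and then with the roles reversed. We obtain

$$
|p(w(z))-p(w(z'))|\le\|z-z'\|^2,\qquad \|w(z)-w(z')\|^2\le N\|z-z'\|^2. \tag{4.5}
$$

By the Lebesgue density theorem applied to the closure of $E$, all $\bar z\in E$ outside a null subset of $\Sigma$ satisfy

$$
\operatorname{dist}(z,E)=o(\|z-\bar z\|)\quad\text{as } z\to\bar z,\ z\in\Sigma. \tag{4.6}
$$

Fix such a point $\bar z$ and write $\bar w=w(\bar z)$. For $z\in E$ near $\bar z$, divide the segment $[\bar z,z]$ into $m$ equal parts and use (4.6) to replace the division points by points of $E$. Summing the first estimate in (4.5) along this chain gives

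$$
|p(w(z))-p(\bar w)|\le\big(1/m+o(1)\big)\|z-\bar z\|^2.
$$

Since $m$ is arbitrary, the left-hand side is $o(\|z-\bar z\|^2)$.

Now let $w=(x,y)\in S$ tend to $\bar w$, and let $\hat x$ be the orthogonal projection of $x$ on the linear span of $\Sigma$. By (4.6), there is $z\in E$ with $\|z-\hat x\|=o(\|x-\bar z\|)$. Then (4.4) yields

$$
p(w)-p(\bar w)\ge-\|x-\hat x\|^2+\frac1N\Big(\|w-w(z)\|^2+\sum_{i\in J}\big(\ell_{j_i}(x_i)\big)_+\Big)+o(\|x-\bar z\|^2). \tag{4.7}
$$

Put $\beta_i=1-j_i$ for $i\in J$ and $f=f_{\beta,t,\kappa}$. For $2|\lambda|\le\kappa t_i$, we have $-2\kappa t_i\lambda\ge2\lambda^2-3\kappa\tau\lambda_+$. Using this with $\lambda=\ell_{j_i}(x_i)$, $i\in J$, we get

$$
f(x)-f(\bar z)\ge2\|x-\hat x\|^2+\kappa\|\hat x-\bar z\|^2-3\kappa\tau\sum_{i\in J}\big(\ell_{j_i}(x_i)\big)_+ \tag{4.8}
$$

for $x$ near $\bar z$. If $3\kappa\tau\le1/N$, adding (4.7) and (4.8) gives

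$$
F(w)-F(\bar w)\ge\min\{1,\kappa\}\|x-\bar z\|^2+o(\|x-\bar z\|^2).
$$

Thus, $\bar w$ is a local solution. Since $J\ne\varnothing$, the point $\bar z$ is parasitic, which proves the claim.

For almost every $t$, the claim applies simultaneously to the $3^s-2^s$ points whose components belong to $\{0,t_ie_0,t_ie_1\}$ and include at least one zero. This proves the lower bound.

For $(S_0,p_c)$, the lifted problem is separable, so it suffices to count local solutions for one pair. A point with $y_i=0$ is never a local solution, because $y_i$ can be increased. For $y_i>0$, the problem is strictly convex in $(a_i,y_i^2)$ and has exactly one local solution, with $y_i^2=c/2$. For $y_i<0$, there is one local solution if $\beta_i=1$ and none if $\beta_i=0$. The resulting points have distinct projections, and their total number is $\sum_\beta2^{|\beta|}=3^s$. Exactly $2^s$ of them lie over true solutions. ∎

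Thus, on the family (4.3), the lifting of [4] has the smallest possible average number of parasitic points for almost all $t$ and small $\kappa$.

## 5. OTHER CONSTRAINTS AND THE ROLE OF THE ASSUMPTIONS

The definitions of Section 1, Lemma 1, and conditions (Q) and (Q′) make sense for any feasible set. Let $\mathcal B$ be a family of subsets of $\{1,\dots,n\}$, none of which contains another. Denote by $\mathbb R^B$ the subspace of vectors supported in $B$. Let

$$
X=\bigcup_{B\in\mathcal B}X_B,
$$

where either $X_B=\mathbb R^B$ for all $B$ or $X_B=\mathbb R^B\cap\mathbb R^n_+$ for all $B$.

Call the intersection of two distinct members of $\mathcal B$ an *overlap*. Let $\nu(\mathcal B)$ be the least size of a subfamily of $\mathcal B$ such that every overlap is contained in one of its members.

**Theorem 5.** *Every regular lifting of $X$ satisfying* (Q′) *has at least $\nu(\mathcal B)$ parasitic points for some infinitely differentiable strongly convex objective function. Conversely, there is a regular lifting satisfying* (Q) *that has at most $\nu(\mathcal B)$ parasitic points for every strictly convex objective function.*

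**Proof.** For an overlap $I$, let $z^I$ have the components $\tau$ on $I$ and zero elsewhere. Take a point $\bar w$ over $z^I$ provided by (Q′), and put $W=W(\bar w)$.

For $w\in W$, the projection of $T_S(w)$ is a convex set contained in the union of the subspaces $\mathbb R^B$ with $B\supset I$. Hence, it lies in one of them. Therefore, the finitely many sets $\bigcap_{i\notin B}Z(x_i)$, $B\supset I$, cover $W$. They are closed by Lemma 1, so one of them has a relative interior point in any given neighborhood of $\bar w$ in $W$.

Applying Lemma 1 again, we obtain a member $B(I)\supset I$ and a point $w^I\in W$ near which the growth estimate holds together with

$$
\ell_I(x):=\sum_{i\notin B(I)}x_i\le C\operatorname{dist}(w,W)^2. \tag{5.1}
$$

Choose overlaps $I_1,I_2,\dots$ successively so that $I_k\not\subset B(I_l)$ for all $l<k$, and continue as long as possible. When the process stops, the members $B(I_1),\dots,B(I_N)$ cover all overlaps. Thus, $N\ge\nu(\mathcal B)$.

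The functions $A_k=-k\tau/N-\ell_{I_k}$ and the points $z^{I_k}$ satisfy the hypothesis of Lemma 3. Indeed, $\ell_{I_l}(z^{I_k})$ is zero for $l=k$, nonnegative for $l>k$, and at least $\tau$ for $l<k$. Apply that lemma to $\delta A_k$ with small $\delta>0$. By (5.1) and the growth estimate, each $w^{I_k}$ is a local solution to (1.4).

On the other hand, $I_k$ is contained in a member $B'\ne B(I_k)$. Increasing a component with index in $B'\setminus B(I_k)$ preserves feasibility and decreases $f$. Hence, all the points $z^{I_k}$ are parasitic.

For the converse, take an optimal subfamily $B_1,\dots,B_\nu$. Put $p=0$ and

$$
S=\bigcup_{l=1}^{\nu}\big(X_{B_l}\times\{l\}\big)\ \cup\ \Big(X\setminus\bigcup_{l=1}^\nu X_{B_l}\Big)\times\{0\}.
$$

The projection of the last piece is open in $X$, and near each of its points it coincides with a single set $X_B$. This piece is therefore regular, although not necessarily closed, and it produces no parasitic points. Each of the other pieces produces at most one. Condition (Q) holds because the extra variable is locally constant. ∎

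For $s$ complementarity or switching constraints on separate pairs of variables, $\nu(\mathcal B)$ is the vertex cover number of the $s$-dimensional cube, that is, $2^{s-1}$. For the cardinality constraint $\|x\|_0\le k$ with $1\le k<n$, it is the least number of $k$-element sets needed to cover all $(k-1)$-element subsets of $\{1,\dots,n\}$. This number is at least $\binom{n}{k-1}/k$, with equality exactly when a Steiner system with these parameters exists. Unlike Theorem 3, Theorem 5 does not assert that the original problem has only one local solution.

Regularity cannot be dropped from the lower bounds, as the trivial choice $S=X$, $p=0$ shows. The requirement that $S$ project exactly onto $X$ is also essential. The following example combines (3.2) with the usual penalization of complementarity products (see, e.g., [10]).

**Example 2.** For $X=D^s$ and $c>0$, consider the problem

$$
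f(x)+\sum_{i=1}^s u_i(u_i-a_i+cb_i)\to\min,\quad b_i\ge0,\quad u_i\ge0,\quad u_i\ge a_i,\quad i=1,\dots,s. \tag{5.2}
$$

Its constraints are linear with independent gradients. For $f(x)=\|x-z\|^2$ with $z\in X$, the objective function is at least $\|x-z\|^2+\|u-a_+\|^2$, so quadratic growth is preserved.

Now let $f$ be twice differentiable with $\|f''\|<c$ everywhere. The objective function of (5.2) is strictly increasing in each $u_i$ on the feasible set. Hence, every local solution has $u=a_+$, and its component $x$ locally minimizes $f(x)+c\sum_i(a_i)_+b_i$ over $b\ge0$. If $a_i>0$ and $b_i>0$ for some $i$, this function has negative curvature along the direction $(1,-1)$ in the $i$th pair, which is impossible. Thus, $x$ belongs to $X$ and is a true local solution. In this approach, the parameter $c$ has to be matched to the objective function, and feasible points of (5.2) need not be feasible for (1.1).

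To summarize, the parasitic solutions observed in [4] do not result from an unfortunate choice of the lifted set or the penalty. A regular lifting of $D^s$ that preserves quadratic growth has $2^{s-1}$ of them for some strongly convex objective function. A regular lifting that always avoids them has growth of order no better than four wherever MPVC-LICQ holds and lower-level strict complementarity fails. Both bounds are attained.
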